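# Reconstructing a Graph from its Homomorphism Counts in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Homomorphism counts describe a graph without reference to a labelling of its vertices, and Lovász (1967) proved that they lose no information. However, his proof uses exponentially many counts. The efficient reconstruction algorithm of Labai & Makowsky (2016) needs the graph to have no non-trivial automorphism, and it also needs a teacher who supplies counterexamples. We give a deterministic algorithm that, given only an oracle for $F\mapsto\hom(F,G)$, outputs a copy of an arbitrary graph $G$ in time polynomial in its number of vertices. The algorithm uses short linear combinations of bilabelled graphs to select $\operatorname{Aut}(G)$-invariant sets of tuples. We also show that a single list of $O(n^4)$ graphs of polynomial size distinguishes all graphs on $n$ vertices.

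## 1. Introduction

A graph $G$ is often accessible only through the numbers $\hom(F,G)$ of homomorphisms into it from other graphs $F$. These numbers serve as features in graph learning (Nguyen & Maehara, 2020; Welke et al., 2023), and they are the answers to counting queries on a database (Kwiecień et al., 2022; ten Cate et al., 2023). Lovász (1967) showed that they determine $G$ up to isomorphism. His argument consults every graph $F$ that has at most as many vertices as $G$. It therefore leaves open whether $G$ can be recovered from its counts *efficiently*.

The closest result is due to Labai & Makowsky (2016), who treated this as a problem in exact learning and allowed real weights on $G$. Their learner asks for counts, but it also proposes hypotheses and receives counterexamples. It uses a number of unit-cost real operations that is polynomial in the sizes of the target and of the largest counterexample. It requires the target to be rigid, and targets with non-trivial automorphisms were left untreated.

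Other work has concentrated on the number of counts. Chen et al. (2022) showed that three adaptively chosen counts determine a graph, using query graphs that are assembled from exponentially many smaller ones. Welke et al. (2023) sampled query graphs so as to distinguish all graphs in expectation. For counts that are prescribed in advance, Böker et al. (2024) showed that deciding whether they come from any graph is $\mathsf{NP}^{\#\mathsf P}$-hard.

We prove that every unweighted graph can be reconstructed in polynomial time from counts alone. Our starting point is the description by Pearce-Crump & Knottenbelt (2024), building on Mančinska & Roberson (2020) and Chassaniol (2019), of the $\operatorname{Aut}(G)$-equivariant linear maps as the span of the homomorphism matrices of bilabelled graphs. We read this as a statement about queries: linear combinations of bilabelled graphs can select exactly the $\operatorname{Aut}(G)$-invariant sets of tuples of vertices.

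Some invariant sets need exponentially many terms, but we find two kinds that are cheap to select. The first gives a fingerprint of $G$ that consists of counts modulo one small prime. The second turns the oracle into a solver for $\#\mathsf P$, unless $G$ is simple enough to be read off directly. Because the fingerprint uses only one small prime, this solver is able to invert it.

Section 4 contains three contributions.

1. We give a deterministic polynomial-time algorithm that reconstructs any graph from its homomorphism counts, whatever its automorphism group (Theorem 4.15).
2. We give a form of the hardness theorem of Dyer & Greenhill (2000) in which the target graph is unknown and the reduction is polynomial in its size (Proposition 4.12).
3. We show that polynomially many graphs of polynomial size, chosen at random in advance, distinguish all graphs on $n$ vertices (Theorem 4.17).

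*Notation:* $[n]=\{1,\dots,n\}$, $\mathbb F_p$ is the field with $p$ elements, and $0^0=1$.

## 2. Graph Theory and Counting Essentials

**Definition 2.1.** A **graph** is finite and undirected, has no multiple edges, and may have loops. It is **simple** if it has no loops. We write $A_G$ for the adjacency matrix of $G$, and $\Gamma(v)$ for the set of vertices adjacent to $v$. We put
$$\deg(v)=|\Gamma(v)|,\qquad \operatorname{cod}(u,v)=|\Gamma(u)\cap\Gamma(v)|.$$
The number of adjacency-preserving maps $V(F)\to V(G)$ is denoted by $\hom(F,G)$.

**Example 2.2.** The graph $K_s^\circ$ is the complete graph on $s$ vertices with a loop at every vertex. The graph $K_{s,t}$ is the complete bipartite graph with sides of sizes $s$ and $t$.

**Definition 2.3.** A Boolean circuit $C(y,z)$ defines the **counting function** $f(y)=\#\{z:C(y,z)=1\}$. The problem **#CircuitSAT** asks for the number of satisfying assignments of a given circuit.

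We use three known results. The first is the Schwartz–Zippel lemma: a non-zero polynomial of degree $\delta$ over $\mathbb F_r$ vanishes at a uniformly random point with probability at most $\delta/r$ (Schwartz, 1980). The other two are as follows.

**Theorem 2.4** (Provan & Ball, 1983). *Counting the independent sets of a bipartite graph is $\#\mathsf P$-complete. In particular, #CircuitSAT has a polynomial-time Turing reduction to this problem.*

**Theorem 2.5** (Fouvry, 1985). *There is a constant $\gamma>0$ such that, for all sufficiently large $x$, at least $\gamma x/\log x$ primes $p\le x$ have the property that $p-1$ has a prime factor greater than $p^{2/3}$.*

We also need two ways of extracting information from power sums. The second is a form of the modulus amplification of Toda (1991).

**Lemma 2.6** (Interpolation). *Let $\omega,y,z$ be rational-valued functions on a finite set, where $y$ and $z$ take values in given finite sets $Y$ and $Z$. From the sums $\sum\omega\,y^iz^j$ with $0\le i<|Y|$ and $0\le j<|Z|$, we can compute in polynomial time the sum of $\omega$ over each joint level set of $(y,z)$.*

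*Proof.* The indicator of a joint level set is the product of a Lagrange polynomial in $y$ and a Lagrange polynomial in $z$. ∎

**Lemma 2.7** (Residues). *Let $p$ be a prime, let $\Phi$ be a set with $|\Phi|<2^b$, and let $x:\Phi\to\mathbb Z$. From the sums $\sigma_j=\sum_{\phi}x(\phi)^j$ with $1\le j\le pb^2$, we can compute*
$$\#\{\phi\in\Phi:x(\phi)\equiv\rho \pmod p\}$$
*for every $\rho\in[p-1]$, in time polynomial in $p$, $b$ and the lengths of the $\sigma_j$.*

*Proof.* Put $y=1-(X-\rho)^{p-1}$ and $e(X)=1-(1-y^b)^b$. At an integer $X\equiv\rho\pmod p$ we have $y\equiv1\pmod p$, and so $e(X)\equiv1\pmod{p^b}$. At every other integer we have $p\mid y$, and so $e(X)\equiv0\pmod{p^b}$.

Write $e=\sum_je_jX^j$. Its degree is at most $pb^2$, and $e_0=e(0)\equiv0\pmod{p^b}$. The required number is therefore congruent to $\sum_{j\ge1}e_j\sigma_j$ modulo $p^b$. This determines it, since it is less than $p^b$. ∎

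## 3. Reconstruction from Homomorphism Counts

**Definition 3.1.** The **homomorphism oracle** of a graph $G$ takes a simple graph $F$, written out in full, and returns $\hom(F,G)$ in binary. A **reconstruction algorithm** is an oracle Turing machine that, given the homomorphism oracle of any graph $G$ and no other input, outputs a graph isomorphic to $G$.

The query $F=K_1$ returns the number $n$ of vertices, so we assume that $n\ge1$ is known and that $V(G)=[n]$. Writing a query counts towards the running time. Hence an algorithm that runs in time polynomial in $n$ asks polynomially many queries, each of polynomial size, and receives answers of polynomial length. The next section constructs such an algorithm.

## 4. Reconstruction Result using Bilabelled Graphs

### 4.1. The Spanning Set Result

**Definition 4.1.** A **$(k,l)$-bilabelled graph** $\mathbf F$ is a graph $F$ together with an input $k$-tuple and an output $l$-tuple of vertices. Its **homomorphism matrix** $X^G_{\mathbf F}$ has as its $(I,J)$-entry the number of homomorphisms $F\to G$ that send the output tuple to $I$ and the input tuple to $J$.

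A single edge with its two ends labelled has matrix $A_G$. Gluing $(1,1)$-bilabelled graphs in series multiplies their matrices, and gluing them in parallel multiplies their matrices entrywise. The entries of $X^G_{\mathbf F}$ sum to $\hom(F,G)$.

**Theorem 4.2** (Pearce-Crump & Knottenbelt, 2024; see also Lovász, 2006; Mančinska & Roberson, 2020). *The matrices $X^G_{\mathbf F}$ of the $(k,l)$-bilabelled graphs span the $\operatorname{Aut}(G)$-equivariant linear maps $(\mathbb R^n)^{\otimes k}\to(\mathbb R^n)^{\otimes l}$.*

In particular, some linear combination of bilabelled graphs selects the tuples with distinct entries. It would let us count injective homomorphisms, and we could then build a copy of $G$ one edge at a time. The following result shows that this direct approach is too expensive.

**Proposition 4.3.** *Let $G$ be the direct product $K_{2j}\times K_{2j}$. Any linear combination of matrices $X^G_{\mathbf F}$ that equals the indicator of the $3j$-tuples with distinct entries has at least $2^j$ terms.*

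*Proof.* Deferred to Appendix A. ∎

We therefore use only invariant sets for which Lemma 2.6 or Lemma 2.7 supplies an explicit short combination.

### 4.2. Patterns and Odd Paths

Let $L=2n+1$. For a graph $H$ on $[n]$, put $W_H=A_H^L$. This is the homomorphism matrix of a path of length $L$. It determines $A_H$, and its zero entries depend only on the components of $H$ and on their bipartitions.

**Definition 4.4.** A **pattern** is one of the graphs $K_s^\circ$ with $1\le s\le n$, or $K_{s,t}$ with $s,t\ge1$ and $s+t\le n$. We place each pattern on an initial segment of $[n]$, so that its edges lie in $E=\{ij:1\le i\le j\le n\}$.

For a pattern $P$ and a vector $m=(m_e)_{e\in E}$ of positive integers, let $F_{P,m}$ be obtained from $P$ by replacing each edge $e$ with $m_e$ internally disjoint paths of length $L$. A loop is thereby replaced with cycles of length $L$.

There are at most $n^2$ patterns, and $|E|\le n^2$. The graph $F_{P,m}$ is simple, and the gluing rules give
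$$\hom(F_{P,m},H)=\sum_{\phi:V(P)\to[n]}x_{H,P,m}(\phi),\qquad x_{H,P,m}(\phi)=\prod_{ij\in E(P)}W_H(\phi(i),\phi(j))^{m_{ij}}. \tag{1}$$

For $w:E(P)\to\mathbb Z_{>0}$, let $N_H(P,w)$ be the number of maps $\phi:V(P)\to[n]$ such that $W_H(\phi(i),\phi(j))=w_{ij}$ for every $ij\in E(P)$.

**Proposition 4.5.** *Let $r>n$ be a prime, and let $H,H'$ be graphs on $[n]$. If $N_H(P,w)\equiv N_{H'}(P,w)\pmod r$ for all $P$ and $w$, then $H\cong H'$.*

*Proof.* Deferred to Appendix A. It is Lovász's inversion over set partitions, carried out modulo a prime, as Faben & Jerrum (2015) did for the prime $2$. ∎

**Example 4.6.** Both kinds of pattern are needed. The patterns $K_s^\circ$ give zero on every bipartite graph. The patterns $K_{s,t}$ give bipartite graphs $F_{P,m}$, and no bipartite graph distinguishes a $6$-cycle from two disjoint triangles.

### 4.3. Fingerprints Modulo a Prime

In this subsection $n\ge2$. Let $\mathcal W$ be the set of non-zero entries of $W_G$.

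**Lemma 4.7.** *Using the homomorphism oracle of $G$, we can compute in polynomial time the set $\mathcal W$ and primes $p,r\le n^{O(1)}$ such that*

1. *$r$ divides $p-1$ and $r>2n^4$;*
2. *the residues of $w^{(p-1)/r}$ modulo $p$, for $w\in\mathcal W$, are non-zero and pairwise distinct.*

*Proof.* Deferred to Appendix A. ∎

Fix these primes. The $(p-1)/r$-th powers in $\mathbb F_p^\times$ form a cyclic group of order $r$. Identifying this group with $(\mathbb F_r,+)$, we obtain a homomorphism
$$h:\mathbb F_p^\times\to(\mathbb F_r,+)$$
that is injective on $\mathcal W$.

Let $\mathcal H$ be the set of graphs $H$ on $[n]$ such that every non-zero entry of $W_H$ lies in $\mathcal W$. It contains $G$, and membership can be tested in polynomial time.

**Definition 4.8.** For $H\in\mathcal H$, a pattern $P$, a vector $m\in[r]^E$ and $\rho\in[p-1]$, put
$$R_H(P,m,\rho)=\#\{\phi:V(P)\to[n]\ :\ x_{H,P,m}(\phi)\equiv\rho\pmod p\}.$$
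The **$m$-fingerprint** of $H$ is the list of the numbers $R_H(P,m,\rho)$ modulo $r$, indexed by $P$ and $\rho$.

Isomorphic graphs have the same fingerprints.

**Proposition 4.9.** *For each $m\in[r]^E$, the $m$-fingerprint of $G$ can be computed in polynomial time from the homomorphism oracle of $G$.*

*Proof.* By (1), we have $\sum_\phi x_{G,P,m}(\phi)^j=\hom(F_{P,jm},G)$ for every $j\ge1$. There are at most $n^n<2^{n^2}$ maps $\phi$, so Lemma 2.7 applies with $b=n^2$. It needs only $j\le pn^4$, and so every query has polynomial size. ∎

**Proposition 4.10.** *If $H,H'\in\mathcal H$ are not isomorphic, then their $m$-fingerprints agree for at most half of all $m\in[r]^E$.*

*Proof.* By Proposition 4.5, there is a pattern $P$ for which the function
$$\nu(w)=N_H(P,w)-N_{H'}(P,w)\in\mathbb F_r$$
is not identically zero. It is supported on $\mathcal W^{E(P)}$, because $H,H'\in\mathcal H$.

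The points $(h(w_e))_{e\in E(P)}$, for $w\in\mathcal W^{E(P)}$, are distinct and form a grid with at most $n^2$ values in each coordinate. By Lagrange interpolation, the indicator of any one grid point is a polynomial of degree less than $n^2$ in each variable. Hence there is an exponent vector $\kappa$, of total degree $\delta\le n^4$, such that
$$M_\kappa=\sum_w\nu(w)\prod_{e\in E(P)}h(w_e)^{\kappa_e}\ne0.$$

Consider the polynomial
$$Q(z)=\sum_w\nu(w)\Big(\sum_{e\in E(P)}z_e\,h(w_e)\Big)^{\delta}$$
over $\mathbb F_r$. Its coefficient of $z^\kappa$ is $M_\kappa\,\delta!/\prod_e\kappa_e!$, which is non-zero because $\delta<r$.

Now take $m\in[r]^E$. Every $m_e$ is positive, and $p$ divides no element of $\mathcal W$. Thus $x_{H,P,m}(\phi)$ is non-zero modulo $p$ exactly when all of the entries $w_{ij}=W_H(\phi(i),\phi(j))$, for $ij\in E(P)$, are non-zero. In that case $h$ sends it to $\sum_em_eh(w_e)$. The same holds for $H'$, and therefore
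$$Q(m)=\sum_{\rho=1}^{p-1}\big(R_H(P,m,\rho)-R_{H'}(P,m,\rho)\big)\,h(\rho)^{\delta}.$$
Equal fingerprints force $Q(m)=0$. By the Schwartz–Zippel lemma, this happens for a fraction at most $\delta/r<1/2$ of all $m$. ∎

### 4.4. Counting with the Hidden Graph

It remains to find a graph that has the same fingerprints as $G$. We make the oracle do this work.

**Definition 4.11.** An ordered pair $(a,b)$ of vertices of $G$ is **proper** if $0<\operatorname{cod}(a,b)<\deg(a)$.

**Proposition 4.12.** *Using the homomorphism oracle of $G$, we can decide in time polynomial in $n$ whether $G$ has a proper pair. Moreover:*

1. *If it has none, then we can output a copy of $G$ in time polynomial in $n$.*
2. *If it has one, then we can count the independent sets of any bipartite graph $B$ in time polynomial in $n$ and $|V(B)|$.*

*Proof.* Deferred to Appendix A. ∎

The dividing line is the one found by Dyer & Greenhill (2000). Like their proof and that of Chen et al. (2019), ours uses interpolation and restriction to neighbourhoods. Those reductions treat the target as known and of constant size, and we can assume neither. Our proof finds, in a single step, two vertex sets between which $G$ imposes exactly the independent set constraint.

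**Example 4.13.** In $K_3$, every vertex of $\{1,2\}$ is adjacent to every vertex of $\{2,3\}$, except that $2$ is not adjacent to itself. Consider the homomorphisms that send one side of $B$ into $\{1,2\}$ and the other into $\{2,3\}$. Taking the preimage of $2$ is a bijection from these to the independent sets of $B$.

A $\#\mathsf P$ oracle is not known to suffice for finding an object with prescribed exact counts. It does suffice when the counts are prescribed modulo one small prime, by the method of Toda (1991).

**Lemma 4.14.** *Suppose that we are given a prime $r$ in unary, a circuit that describes a set $Y\subseteq\{0,1\}^b$, and circuits for counting functions $f_1,\dots,f_k$ on $\{0,1\}^b$. Then*
$$\#\{y\in Y:f_i(y)\equiv0\pmod r\text{ for all }i\}$$
*can be computed in polynomial time with an oracle for #CircuitSAT.*

*Proof.* Deferred to Appendix A. ∎

### 4.5. A Polynomial-Time Reconstruction Algorithm

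We can now prove the main theorem.

**Theorem 4.15.** *There is a deterministic reconstruction algorithm whose running time is polynomial in the number of vertices of $G$.*

*Proof.* Apply Proposition 4.12. If $G$ has no proper pair, then we are done. Otherwise $n\ge2$, and by Theorem 2.4 we can solve #CircuitSAT in time polynomial in $n$ and the size of the circuit. Hence Lemma 4.14 is available. Compute $\mathcal W$, $p$ and $r$ by Lemma 4.7.

For each $P$ and $\rho$, the number $R_H(P,m,\rho)$ is a counting function of $(H,m)$, and we can construct its circuit in polynomial time. Two graphs $H,H'$ have the same $m$-fingerprint if and only if
$$R_H(P,m,\rho)+(r-1)R_{H'}(P,m,\rho)\equiv0\pmod r\quad\text{for all }P,\rho.$$
These are polynomially many conditions of the form allowed in Lemma 4.14. The same is true of the conditions saying that $H$ has a prescribed fingerprint.

*Choosing the vectors.* For a list $\mathcal M$ of vectors in $[r]^E$, let $C(\mathcal M)$ be the number of pairs $(H,H')\in\mathcal H^2$ whose $m$-fingerprints agree for all $m\in\mathcal M$. Write
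$$C(\mathcal M)=C_0+C_1(\mathcal M),$$
where $C_0$ is the number of isomorphic pairs and does not depend on $\mathcal M$. By Proposition 4.10, the average of $C_1(\mathcal M,m)$ over all $m$ is at most $C_1(\mathcal M)/2$.

We choose $m$ one coordinate at a time. For any partial choice, the sum of $C(\mathcal M,m)$ over its completions is a count of triples $(m,H,H')$, and Lemma 4.14 computes it. Among the $r$ values of the next coordinate, we take one that minimises this sum. The average over the remaining completions never increases, so the resulting vector satisfies $C_1(\mathcal M,m)\le C_1(\mathcal M)/2$.

For the empty list, $C_1<|\mathcal H|^2\le2^{2n^2}$. After appending $2n^2$ vectors in this way, we have $C_1(\mathcal M)=0$.

*Finding the graph.* Compute the $m$-fingerprint of $G$ for each $m\in\mathcal M$ by Proposition 4.9. Let $\mathcal S$ be the set of graphs in $\mathcal H$ that have these fingerprints. It contains $G$, and every member is isomorphic to $G$ because $C_1(\mathcal M)=0$.

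By Lemma 4.14, we can count the members of $\mathcal S$ that extend any partially specified adjacency matrix. We fix the entries one at a time, keeping this count positive, and output the resulting graph. ∎

**Corollary 4.16.** *The graph parameters $\hom(\cdot,G)$ are exactly learnable in polynomial time from value queries alone. Moreover, every graph invariant that can be computed in polynomial time from an adjacency matrix can be computed in polynomial time from the homomorphism oracle.*

The queries in Theorem 4.15 are adaptive. If we only wish to distinguish graphs, then they can be fixed in advance. The use of randomly chosen invariants here is in the spirit of Dym & Gortler (2022).

**Theorem 4.17.** *Choose $2n^2+n$ vectors $m$ independently and uniformly from $[4n^4]^E$. With probability at least $1-2^{-n}$, the counts $\hom(F_{P,m},\cdot)$, over these vectors and all patterns $P$, distinguish every two non-isomorphic graphs on $n$ vertices. There are at most $3n^4$ of these graphs $F_{P,m}$, and each has at most $12n^7$ edges.*

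*Proof.* Deferred to Appendix A. ∎

> **Procedure: A Copy of $G$ from its Homomorphism Oracle.**
>
> 1. Query $K_1$ to find $n$, and test whether $G$ has a proper pair. If it has none, read off its components and stop.
> 2. Otherwise, use Proposition 4.12 to answer all later instances of #CircuitSAT.
> 3. Compute the set $\mathcal W$ of non-zero entries of $A_G^{2n+1}$, and the primes $p$ and $r$.
> 4. Choose $2n^2$ vectors $m$ whose fingerprints together separate the isomorphism classes in $\mathcal H$.
> 5. Query the graphs $F_{P,jm}$ to obtain the fingerprints of $G$.
> 6. Build, entry by entry, a graph in $\mathcal H$ that has these fingerprints.

## 5. Limitations and Feasibility

The degree of the polynomial in Theorem 4.15 is large, and the algorithm needs exact answers. It also relies on the oracle being able to evaluate a $\#\mathsf P$-hard function. Consequently, it gives neither a polynomial-time isomorphism test for explicitly presented graphs nor an efficient decoder for a stored vector of counts.

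Our results concern unweighted undirected graphs, with or without loops. For these we remove both the rigidity assumption and the counterexamples of Labai & Makowsky (2016), and we count bit operations. We do not settle the corresponding problem for non-rigid targets with arbitrary real weights.

## 6. Conclusion

We have shown that Lovász's theorem has a polynomial-time form: every graph can be recovered from polynomially many of its homomorphism counts in polynomial time. Although bilabelled graphs can select every $\operatorname{Aut}(G)$-invariant set of tuples, two inexpensive kinds of selection are enough for this purpose. The next cases to consider are weighted graphs and general relational structures. Both have richer families of tractable targets, for which the oracle cannot be expected to act as a $\#\mathsf P$ solver.

## Appendix A. Proofs

### Proof of Proposition 4.3

Write $K=K_{2j}$. A $3j$-tuple of vertices of $G$ is a pair $(f,g)$ of $3j$-tuples of vertices of $K$. A homomorphism into $G$ is a pair of homomorphisms into $K$, so the entry of $X^G_{\mathbf F}$ at this tuple is $X^K_{\mathbf F}(f)X^K_{\mathbf F}(g)$. Arranged with rows indexed by $f$ and columns by $g$, each term of the combination has rank at most one.

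For $\sigma\in\{0,1\}^j$, let $f_\sigma$ be the concatenation of $j$ triples. The $i$-th triple is $(2i-1,2i-1,2i)$ if $\sigma_i=0$, and $(2i-1,2i,2i-1)$ if $\sigma_i=1$. The tuple $(f_\sigma,f_\tau)$ has distinct entries if and only if $\sigma_i\ne\tau_i$ for every $i$. Hence the indicator contains a permutation matrix of order $2^j$ as a submatrix, and its rank is at least $2^j$. ∎

### Proof of Proposition 4.5

If there is an odd walk from $u$ to $v$ in $H$, then the shortest one has length less than $2n$, since it lifts to a path in $H\times K_2$. Going back and forth along its last edge extends it to length $L$. Hence $W_H(u,v)>0$ if and only if some odd walk joins $u$ to $v$.

Regard $W_H$ as a weighted graph whose edges are its non-zero entries. A non-bipartite component of $H$ becomes a weighted $K_s^\circ$. A bipartite component with at least one edge becomes a weighted $K_{s,t}$. The remaining components are isolated vertices without loops.

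Call a pair $(P,w)$ a *weighted pattern*. For weighted patterns $D$ and $C$, let $\hom(D,C)$ count the maps that send each edge to an edge of the same weight, and let $\operatorname{inj}(D,C)$ count the injective ones. Let $\mu(C)$ be the number of components of $W_H$ isomorphic to $C$, minus the corresponding number for $W_{H'}$. Then $|\mu(C)|\le n$. Patterns are connected and have at least one edge, so the hypothesis says that
$$\sum_C\mu(C)\hom(D,C)\equiv0\pmod r \tag{2}$$
for every weighted pattern $D$, where $C$ runs over isomorphism classes.

Suppose that $\mu\ne0$. If $\mu$ is non-zero on some weighted $K_s^\circ$, let $\mathcal C$ be the class of all weighted patterns with loops. Otherwise, let $\mathcal C$ be the class of all weighted bipartite patterns. In either case, for $D\in\mathcal C$, only terms with $C\in\mathcal C$ contribute to (2). In the first case this is because a loop cannot be mapped into a bipartite graph.

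For $D,C\in\mathcal C$, grouping the maps by their fibres gives
$$\hom(D,C)=\sum_\pi\operatorname{inj}(D/\pi,C).$$
Here $\pi$ runs over the partitions of $V(D)$ for which edges that become identified have equal weights and, in the bipartite case, no block meets both sides. Each $D/\pi$ lies in $\mathcal C$, and it has fewer vertices than $D$ unless $\pi$ is the partition into singletons. Induction on $|V(D)|$ now turns (2) into
$$\sum_{C\in\mathcal C}\mu(C)\operatorname{inj}(D,C)\equiv0\pmod r\qquad(D\in\mathcal C).$$

Choose $D\in\mathcal C$ with $\mu(D)\ne0$ and with as many vertices as possible. If $C\in\mathcal C$ and $\mu(C)\ne0$, then every injective weight-preserving map $D\to C$ is bijective. It is then an isomorphism, because both graphs are complete with loops, or both are complete bipartite. Thus $\mu(D)\,|\operatorname{Aut}(D)|\equiv0\pmod r$. This is impossible, since $0<|\mu(D)|\le n<r$ and $|\operatorname{Aut}(D)|$ divides $n!$.

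Hence $\mu=0$. Both graphs have $n$ vertices, so they also have equally many isolated vertices. Therefore some permutation matrix $\Pi$ satisfies
$$A_{H'}^L=\Pi A_H^L\Pi^{\top}=(\Pi A_H\Pi^{\top})^L.$$
Since $L$ is odd, a real symmetric matrix has exactly one real symmetric $L$-th root. It follows that $A_{H'}=\Pi A_H\Pi^{\top}$. ∎

### Proof of Lemma 4.7

By (1) with $P=K_{1,1}$, the oracle gives $\sum_{u,v}W_G(u,v)^j$ for $1\le j\le n^2$. Newton's identities then give the polynomial $\prod_{u,v}(X-W_G(u,v))$. We factor it in polynomial time (Lenstra et al., 1982) to obtain $\mathcal W$. This set has at most $n^2$ elements, each at most $n^L\le2^{3n^2}$.

We find the primes by a counting argument similar to that of Agrawal et al. (2004). Let $x=\max(n^{21},x_0)$, where $x_0$ is a sufficiently large absolute constant, and put
$$\Delta=\prod_{w\in\mathcal W}w\ \cdot\prod_{\substack{w,w'\in\mathcal W\\ w>w'}}\ \prod_{1\le k\le x^{1/3}}\big(w^k-(w')^k\big).$$
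This is a product of at most $2n^4x^{1/3}$ positive integers, each at most $2^{3n^2x^{1/3}}$. Hence $\Delta$ has at most $6n^6x^{2/3}\le6x^{20/21}$ prime divisors.

For large $x_0$ we have $6x^{20/21}+x^{2/3}<\gamma x/\log x$. By Theorem 2.5, there is a prime $p$ with $x^{2/3}<p\le x$ and $p\nmid\Delta$ such that $p-1$ has a prime factor $r>p^{2/3}$. Then $r>x^{4/9}\ge n^9>2n^4$, which is the first condition. Also $(p-1)/r<x^{1/3}$, so $p\nmid\Delta$ gives the second.

Trying the pairs $(p,r)$ in increasing order of $p$ finds a suitable pair in polynomial time. ∎

### Proof of Proposition 4.12

**Step 1: selecting pairs.** Let $\mathbf F$ be a simple $(1,1)$-bilabelled graph with output vertex $\alpha$ and a different input vertex $\beta$. Attach $i$ new leaves to $\alpha$, and add $j$ new vertices, each adjacent to both $\alpha$ and $\beta$. The number of homomorphisms from the resulting graph to $G$ is
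$$\sum_{a,b}X^G_{\mathbf F}(a,b)\deg(a)^i\operatorname{cod}(a,b)^j.$$
By Lemma 2.6, for any $d,c\in\{0,\dots,n\}$ we can compute the sum of $X^G_{\mathbf F}(a,b)$ over
$$\Omega_{d,c}=\{(a,b):\deg(a)=d,\ \operatorname{cod}(a,b)=c\}.$$
Taking $\mathbf F$ to be two isolated vertices gives every $|\Omega_{d,c}|$. This decides whether there is a proper pair.

**Step 2: the case of no proper pair.** Here any two vertices with a common neighbour have the same neighbourhood. The same then holds for any two vertices joined by an even walk. Hence every component is an isolated vertex, a $K_s^\circ$ or a $K_{s,t}$. Let $k_s$ and $b_{s,t}$, for $s\le t$, be the numbers of components of the last two kinds.

Query a single edge with $i$ leaves attached at one end and $j$ at the other. Lemma 2.6 gives the number of ordered adjacent pairs $(u,v)$ with $\deg(u)=s$ and $\deg(v)=t$. This number is $st\,b_{s,t}$ for $s<t$, and it is $s^2k_s+2s^2b_{s,s}$ for $s=t$.

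Adding one common neighbour of the two ends weights each pair by $\operatorname{cod}(u,v)$. For $s=t$ the weighted sum is $s^3k_s$. We thus obtain all $k_s$ and $b_{s,t}$, and the remaining vertices are isolated. This proves part 1.

**Step 3: the independent set constraint.** Suppose now that there is a proper pair. Choose $d$ such that $\Omega_{d,c}\ne\emptyset$ for some $0<c<d$, and take the largest such $c$. Write $\Omega=\Omega_{d,c}$. For $(a,b)\in\Omega$, put
$$S=\Gamma(a)\cap\Gamma(b),\qquad S'=\Gamma(a)\setminus S,\qquad U=\{v:S\subseteq\Gamma(v)\}.$$

Every $v\in U$ has $c\le\operatorname{cod}(a,v)\le d$. By the maximality of $c$, this number is $c$ or $d$. Hence $U=U_0\sqcup U_1$, where the vertices of $U_0$ have no neighbour in $S'$, and those of $U_1$ are adjacent to all of $S'$. The sizes $u_0=|U_0|$ and $u_1=|U_1|$ are positive, because $b\in U_0$ and $a\in U_1$. A pair in $U\times\Gamma(a)$ is non-adjacent exactly when it lies in $U_0\times S'$.

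Let $B$ be a bipartite graph with specified sides $B_1,B_2$. Let $Z_{a,b}(B)$ count the homomorphisms $B\to G$ that send $B_1$ into $U$ and $B_2$ into $\Gamma(a)$. Given any map that respects these two sets, let $I$ consist of the vertices of $B_1$ sent into $U_0$ and the vertices of $B_2$ sent into $S'$. The map is a homomorphism if and only if $I$ is independent. Therefore
$$Z_{a,b}(B)=\sum_{s,t}\iota_{s,t}(B)\,u_0^{s}\,u_1^{|B_1|-s}\,(d-c)^{t}\,c^{|B_2|-t}, \tag{3}$$
where $\iota_{s,t}(B)$ is the number of independent sets with $s$ vertices in $B_1$ and $t$ in $B_2$.

**Step 4: computing $\sum_\Omega Z_{a,b}(B)$.** Put $T=n^2(|V(B)|+2)$. Form $\mathbf F$ from $B$ by adding labelled vertices $\alpha,\beta$ and joining $\alpha$ to every vertex of $B_2$. Then, for each $v\in B_1$, add $T$ new vertices, each adjacent to $v$, $\alpha$ and $\beta$. For $(a,b)\in\Omega$,
$$X^G_{\mathbf F}(a,b)=\sum_{\phi}\ \prod_{v\in B_1}|\Gamma(\phi(v))\cap S|^T,$$
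where $\phi$ runs over the homomorphisms $B\to G$ that send $B_2$ into $\Gamma(a)$.

Divide by $c^{T|B_1|}$. A map with $\phi(B_1)\subseteq U$ then contributes $1$, and any other map contributes at most $(1-1/c)^T\le e^{-T/n}$. There are at most $n^{|V(B)|+2}<e^{T/n}$ triples $(a,b,\phi)$, so these other maps contribute less than $1$ in total. Hence
$$\sum_{(a,b)\in\Omega}Z_{a,b}(B)=\Big\lfloor c^{-T|B_1|}\sum_{(a,b)\in\Omega}X^G_{\mathbf F}(a,b)\Big\rfloor ,$$
and Step 1 computes the right-hand side.

**Step 5: fixing $u_0$ and $u_1$.** These two numbers may depend on $(a,b)$. Adding an isolated vertex to $B_1$ multiplies $Z_{a,b}(B)$ by $u_0+u_1$, and adding an isolated edge to $B$ multiplies it by $cu_0+du_1$. Both factors lie in $[n^2]$, and together they determine $(u_0,u_1)$ because $c\ne d$.

By Step 4 and Lemma 2.6, we can therefore sum $Z_{a,b}(B)$ over the pairs in $\Omega$ that have any prescribed $(u_0,u_1)$. Taking $B$ empty gives the number of such pairs. Fix a value of $(u_0,u_1)$ that occurs. Dividing by the number of pairs, we can evaluate (3) for every $B$, with $u_0,u_1,c,d$ all known.

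**Step 6: removing the weights.** Attach $i$ leaves to every vertex of $B_1$ and $j$ leaves to every vertex of $B_2$. A leaf at $v\in B_1$ contributes a factor $c$ if $v\in I$, and a factor $d$ otherwise. A leaf at $v\in B_2$ contributes $u_1$ if $v\in I$, and $u_0+u_1$ otherwise.

After division by $d^{\,i|B_1|}(u_0+u_1)^{j|B_2|}$, the $(s,t)$-term of (3) has therefore been multiplied by
$$\Big(\frac cd\Big)^{si}\Big(\frac{u_1}{u_0+u_1}\Big)^{tj}.$$
Both fractions lie strictly between $0$ and $1$, so different values of $s$, or of $t$, give different known powers. Lemma 2.6 recovers every term of (3) from the values with $0\le i\le|B_1|$ and $0\le j\le|B_2|$. The weights in (3) are known and non-zero, so we obtain every $\iota_{s,t}(B)$. Their sum is the number of independent sets of $B$.

There are three nested interpolations. Each uses polynomially many graphs of polynomial size and numbers of polynomial length. This proves part 2. ∎

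### Proof of Lemma 4.14

Sums and products of counting functions are counting functions, with circuits that can be built in polynomial time. For a product, we run the circuits on disjoint blocks of variables. For a sum, additional variables select one circuit, and the unused variables are required to be zero. Non-negative integer constants are also counting functions. Hence
$$g(y)=\prod_{i=1}^k\big(1+(r-1)f_i(y)^{r-1}\big)$$
is a counting function with a circuit of polynomial size.

By Fermat's little theorem, $g(y)\equiv1\pmod r$ if every $f_i(y)$ is divisible by $r$, and $g(y)\equiv0\pmod r$ otherwise. For $1\le j\le r(b+1)^2$, the sum $\sum_{y\in Y}g(y)^j$ is the number of satisfying assignments of a circuit of polynomial size, so the oracle returns it. Lemma 2.7, applied with the prime $r$, the bound $|Y|<2^{b+1}$ and $\rho=1$, gives the required number. ∎

### Proof of Theorem 4.17

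Let $H,H'$ be non-isomorphic graphs on $[n]$. By Proposition 4.5, there is a pattern $P$ for which the integers $\nu(w)=N_H(P,w)-N_{H'}(P,w)$ are not all zero. By (1),
$$\hom(F_{P,m},H)-\hom(F_{P,m},H')=\sum_w\nu(w)\prod_{e\in E(P)}w_e^{m_e},$$
where each $w_e$ ranges over a set of at most $2n^2$ positive numbers.

We claim that a sum of this form in $k$ variables, with some non-zero coefficient, vanishes at a uniformly random point of $[4n^4]^k$ with probability at most $k/(2n^2)$. This is clear for $k=0$. For $k\ge1$, group the terms by the base of the first variable. The coefficient of some base is a non-trivial sum of the same form in the other variables, so by induction it vanishes with probability at most $(k-1)/(2n^2)$. When it does not vanish, what remains is a non-trivial real exponential sum in the first variable, with at most $2n^2$ distinct positive bases. By Rolle's theorem, this has fewer than $2n^2$ real zeros, so it vanishes with probability at most $1/(2n^2)$. The claim follows.

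Since $|E(P)|\le n^2$, one random vector fails to distinguish $H$ from $H'$ with probability at most $1/2$. There are at most $2^{2n^2}$ pairs of graphs on $[n]$. Hence $2n^2+n$ independent vectors fail on some pair with probability at most $2^{-n}$.

Finally, there are at most $n^2(2n^2+n)\le3n^4$ graphs $F_{P,m}$, and each has at most $n^2\cdot4n^4\cdot(2n+1)\le12n^7$ edges. ∎
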